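# A sharp genotype threshold for detecting the absence of direct genetic effects in Gaussian trait networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a structural equation model with random genetic effects, a trait may be heritable only through other traits. The pcgen algorithm of Kruijer et al. (2020) finds such traits when faithfulness holds and conditional independence is known without error. In practice it draws its power from genetically identical replicates. We determine how far replication can go in the worst case over recursive linear Gaussian networks, sparse or not. We assume fixed bounds on the collinearity of the traits and on the nonzero eigenvalues of the standardized direct genetic covariance.

These bounds determine an explicit integer $k$. Consider $p\to\infty$ traits and $m=\lfloor p^\alpha\rfloor$ genotypes, and the task of deciding whether some trait lacks a direct genetic effect. (1) For $0<\alpha<1-1/k$, the number of replicates that is necessary and sufficient is $4^{(1+o(1))p/(m-1)}$. The lower bound holds for every method, even under faithfulness and with the residual covariance known. (2) For $\alpha>1-1/k$, a total of $O(m+p\log p)$ plants suffices. Recovering all direct genetic effects has the same cost in regime (1), and the same threshold for an explicit range of the bounds.

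## 1 Introduction

Gianola and Sorensen [1] added random genetic effects to structural equation models, and Valente et al. [2] searched such models for causal relations between traits. Kruijer et al. [3] placed the genetic effects in the graph as a single node $G$, so that a missing edge $G\to Y_j$ becomes something to infer. Under faithfulness, they proved that the oracle version of their pcgen algorithm recovers the skeleton, with arbitrary correlations between the direct genetic effects. They left the sample version open and recommended replicated designs. They also found that absent genetic edges can be hard to detect: in their crop growth simulation all twelve traits received a genetic edge, although only seven had one.

This raises a question of design. A panel of genotypes is often fixed, while more replicates can be grown. Can a better test or algorithm turn a moderate number of replicates into a reliable reconstruction? We show that it cannot unless the panel exceeds a critical size. We find the exponent of that size, and the exact exponential cost of falling below it.

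For sparse networks with partial correlations bounded away from zero, the PC-algorithm is consistent in high dimensions [4]. The known obstacles to uniform consistency are near-violations of faithfulness, which make conditional independence hard to determine [5], [6]. Our lower bound persists when all relations between traits within a genotype are known exactly.

Direct genetic effects can also be viewed as unknown targets of random shift interventions. Such targets can be recovered for uncorrelated shifts [7], under interventional faithfulness [8], and when there is only one target [9], [10]. Closest to our setting, Guo et al. [11] recover several targets from a few shifted samples as the shift grows, under a non-cancellation condition. To our knowledge, none of this work determines how large the shift (here, the replication) must be in terms of the numbers of traits and shifts.

Our tools have two main sources. Kong and Valiant [12] estimate polynomials of a covariance matrix from $p^{1-1/k}$ samples, and prove lower bounds for explained variance in regression. The related Chebyshev moment matching is standard [13]. Second, the scale $2^{-p/m}$ arises in balancing Gaussian vectors [14], and hidden sign vectors in low-variance directions have been studied by the second moment method [15]. That method compares the data with white noise, which our data need not resemble once $m\gg\sqrt p$. The new ingredients are a network whose possible parent sets realize the extremal moment problem exactly, and a bound on how information decays along a chain of hidden sign vectors.

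**Overview of the paper.** Section 2 defines the model and two procedures. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Materials and methods

### 2.1 Genetic structural equation models

We observe $p$ traits on $r$ replicates of each of $m\ge2$ genotypes. With $n=mr$, the genetic structural equation model (GSEM) of [3] is
$$
\mathbf Y=1_n\mu^t+\mathbf Y\Lambda+\mathbf G+\mathbf E,\qquad vec(\mathbf G)\sim N(0,\Sigma_G\otimes ZZ^t),\quad vec(\mathbf E)\sim N(0,\Sigma_E\otimes I_n).
$$
Here $Z$ assigns plants to genotypes, $\mathbf G$ and $\mathbf E$ are independent, and the intercepts $\mu$ are unrestricted. Put
$$
\Gamma=(I-\Lambda)^{-1},\quad V_G=\Gamma^t\Sigma_G\Gamma,\quad V_E=\Gamma^t\Sigma_E\Gamma,\quad H=\Sigma_E^{-1/2}\Sigma_G\Sigma_E^{-1/2}.
$$
The traits with a direct genetic effect form the set $D=\{j:\Sigma_G[j,j]>0\}$.

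Fix $0<\theta<\Theta$ and $\kappa\ge1$. The class $\mathcal M_p$ consists of the GSEMs with the following properties.

1. *Recursiveness and causal sufficiency:* $\Lambda$ defines a directed acyclic graph, and $\Sigma_E$ is diagonal and positive definite.
2. *Direct effects of moderate size:* the eigenvalues of $H[D,D]$ lie in $[\theta,\Theta]$.
3. *Bounded collinearity:* every variance inflation factor $V_E[j,j]\,V_E^{-1}[j,j]$ is at most $\kappa$.

Following [3], a GSEM is *faithful* if every valid statement $\mathbf Y_j\perp\!\!\!\perp\mathbf Y_l\mid\{\mathbf Y_S,\mathbf G\}$ or $\mathbf Y_j\perp\!\!\!\perp\mathbf G\mid\mathbf Y_S$ corresponds to a d-separation. Our lower bound uses only faithful models. Our upper bounds do not require faithfulness.

### 2.2 Detection and recovery

*Detection* is the task of deciding whether $D=\{1,\dots,p\}$, and *recovery* is the task of finding $D$. Let $r_{\rm det}(p,m)\le r_{\rm rec}(p,m)$ be the smallest $r$ for which some procedure has error probability at most $1/3$ throughout $\mathcal M_p$.

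With $T_i$ the Chebyshev polynomial of degree $i$, define
$$
\psi_i(x)=T_i\Big(\frac{\Theta+\theta-2x}{\Theta-\theta}\Big),\qquad g_i=\psi_i(0).
$$
Then $|\psi_i|\le1$ on $[\theta,\Theta]$, and $1=g_0<g_1<\dots$ tends to infinity. The thresholds are governed by
$$
k=\min\{i:g_i>\sqrt\kappa\},\qquad k'=\min\{i:g_i>2\sqrt\kappa-1\}.
$$

### 2.3 Geometric representation

Let $y_1,\dots,y_p$ be the columns of $R=\Sigma_E^{1/2}\Gamma$, so that $V_E=R^tR$ and $V_G=R^tHR$. The columns $y_j^*$ of $R^{-t}$ form the dual basis, and property 3 reads $|y_j||y_j^*|\le\sqrt\kappa$.

Write $e_{j|S}$ for the normalized residual of $y_j$ after projection on $\{y_i:i\in S\}$. The genetic part of the corresponding regression residual vanishes precisely when $He_{j|S}=0$. Hence
$$
\mathbf Y_j\perp\!\!\!\perp\mathbf G\mid\mathbf Y_S\iff He_{j|S}=0. \tag{1}
$$

Put $N=m-1$. The data split into three independent parts:

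- the overall trait means;
- $m(r-1)$ contrasts within genotypes, with covariance $V_E$;
- $N$ orthonormal contrasts of the genotype means, forming a matrix $XR$ in which the rows of $X$ are independent $N(0,H+I/r)$.

The pooled estimate of $V_E$ is $\hat V_E=R^tWR$, where $W$ is the sample covariance of $m(r-1)$ standard normal vectors.

### 2.4 Two procedures

**Ordering search.** Regress $\mathbf Y_j$ on $\mathbf Y_S$ within genotypes. Let $F(j,S)$ be the ratio of the between- to the within-genotype mean square of $\mathbf Y_j-\mathbf Y_S\hat\beta$. Given an ordering of the traits, accept $j$ if $F(j,S)\le p^3$, where $S$ is the set of its predecessors. Choose an ordering with the most accepted traits, and let $\hat D$ be the set of remaining traits. This follows the sparsest permutation principle [16], which [11] also applies to intervention targets.

**Chebyshev procedure.** Factor $\hat V_E=\hat R^t\hat R$, and use $\hat R$ in place of $R$ to compute $y_j$, $y_j^*$ and $X$. To estimate a bilinear form in $\psi_i(H)$, expand $\psi_i(x-1/r)$ in powers of $x$. Replace $x^s$ by a product of $s$ sample covariance matrices, computed from disjoint batches of rows of $X$. Do this on $\lceil10\log p\rceil$ disjoint parts of the rows, each split into $i$ equal batches, and take the median.

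Let $v_j$ be the unit vector along $y_j/|y_j|+y_j^*/|y_j^*|$.

- For detection, declare $D\ne\{1,\dots,p\}$ if the estimate of $\langle v_j,\psi_k(H)v_j\rangle$ exceeds $(g_k+1)/(\sqrt\kappa+1)$ for some $j$.
- For recovery, declare $j\notin D$ if the estimate of $\langle y_j^*,\psi_{k'}(H)y_j\rangle$ exceeds $(g_{k'}+1)/2$.

This procedure uses the values of $\theta,\Theta,\kappa$ and runs in polynomial time.

## 3 Results

All limits are for $p\to\infty$, with $\theta,\Theta,\kappa$ fixed.

### 3.1 The lower bound

**Theorem 1** *Suppose $k\ge2$, and fix $0<\alpha<1-1/k$ and $0<\eta<1$. For all large $p$ there are families $\mathcal F_0,\mathcal F_1\subset\mathcal M_p$ with the following properties.*

*(a) All their members are faithful and have the same $V_E$.*

*(b) In $\mathcal F_1$ every trait has a direct genetic effect. In $\mathcal F_0$ every trait except $Y_1$ has one.*

*(c) Uniformly over $2\le m\le p^\alpha$ and $r\le4^{(1-\eta)p/(m-1)}$, the maximal error probabilities of any test between $\mathcal F_0$ and $\mathcal F_1$ sum to at least $1-o(1)$.*

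So even one specified edge $G\to Y_1$ cannot be tested, although oracle pcgen finds the correct skeleton for every model in both families.

In the construction, about $2^p$ parent sets of $Y_1$ are compatible with $V_E$. With few genotypes, some of them explain the observed genetic values of $Y_1$ almost perfectly by chance. Each parent set also encodes a chain of hidden directions, which is coupled through the genetic covariance. The two families differ only at the far end of this chain.

### 3.2 Matching upper bounds

The base $4$ and the exponent $1-1/k$ in Theorem 1 are both optimal.

**Theorem 2** *If $m\ge2$ and $r\ge p^9\,4^{p/(m-1)}$, the ordering search recovers $D$ with probability tending to one, uniformly over $\mathcal M_p$.*

**Theorem 3** *Suppose $m(r-1)/p\to\infty$. If $m/(p^{1-1/k}\log p)\to\infty$, the Chebyshev procedure solves detection with error probability tending to zero, uniformly over $\mathcal M_p$. The same holds for recovery with $k'$ in place of $k$.*

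### 3.3 The threshold

Combining the three theorems gives the following.

**Corollary 4** *Let $m=\lfloor p^\alpha\rfloor$ for fixed $\alpha>0$. If $\alpha<1-1/k$, then both $r_{\rm det}$ and $r_{\rm rec}$ equal*
$$
4^{(1+o(1))\,p/(m-1)}.
$$
*If $\alpha>1-1/k$, then $r_{\rm det}\le1+\lceil(p\log p)/m\rceil$ for large $p$. The same bound holds for $r_{\rm rec}$ if $\alpha>1-1/k'$.*

The transition is abrupt. For $k\ge2$, exponents just below $1-1/k$ require more than $\exp(p^{1/k})$ replicates, while exponents just above it require fewer than $p^{1/k}$.

For example, take $\theta=1/9$ and $\Theta=1$, so that the direct heritabilities lie between $0.1$ and $0.5$. Then $g_i=(2^i+2^{-i})/2$, and in each of the following cases detection and recovery have the same threshold.

| Bound $\kappa$ on variance inflation | $k=k'$ | Critical number of genotypes |
|---|---|---|
| 2 | 2 | $p^{1/2}$ |
| 5 | 3 | $p^{2/3}$ |
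| 20 | 4 | $p^{3/4}$ |

## 4 Discussion

Theorem 1 limits every sample version of the oracle result in [3], whatever tests or search strategy it uses. The hard models are not degenerate: their direct effects are of constant size and their collinearity is bounded.

### 4.1 Marker-based relatedness

Markers do not remove the obstacle. Replace $ZZ^t$ by $ZAZ^t$, where $A$ is a relatedness matrix with $\operatorname{tr}A=O(m)$. After centring, this matrix has at most $m-1$ nonzero eigenvalues, each at most $r\operatorname{tr}A$. Since both families share $V_E$, all contrasts can be simulated by adding noise to a balanced experiment with $\lceil r\operatorname{tr}A\rceil$ replicates and rescaling. A diffuse prior on the intercepts makes the overall means uninformative. The extra factor $O(m)$ is absorbed by halving $\eta$, so Theorem 1 still holds.

### 4.2 Correlated direct effects

Correlation between direct effects is harmless for the oracle algorithm, but it is essential to our lower bound. If $\Sigma_G$ is diagonal, the argument of Lemma A.1 gives $\langle y_j^*,Hy_j\rangle=H[j,j]$, which is either zero or at least $\theta$. The degree-one estimator of Section 2.4 then recovers $D$ whenever $m/\log p\to\infty$ and $m(r-1)/p\to\infty$.

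### 4.3 Open questions and extensions

When $k'>k$, we locate the recovery exponent only between $1-1/k$ and $1-1/k'$. We have also not described the behaviour at the critical exponent itself. Finally, the lower bound is a worst-case statement and uses dense networks. It does not exclude much smaller panels for networks of bounded degree.

## A Proofs of Theorems 1–3

### A.1 Preliminaries

Constants depend only on $\theta,\Theta,\kappa,\alpha,\eta$. We call a random vector $\xi$ *subgaussian* if $Ee^{\langle x,\xi-E\xi\rangle}\le e^{C|x|^2}$ for all $x$, with such a constant $C$. We use four standard facts.

- **(F1)** The singular values of an $s\times q$ standard Gaussian matrix, $s\le q$, lie within $\sqrt s+x$ of $\sqrt q$ with probability at least $1-2e^{-x^2/2}$ [17].
- **(F2)** Let $\omega$ have density proportional to $e^{-V}$, with $\frac12I\preceq\nabla^2V\preceq2I$. Then every $O(1)$-Lipschitz image of $\omega$ is subgaussian. The diffusion $d\omega_t=-\nabla V(\omega_t)dt+\sqrt2\,d\mathcal B_t$, with $\mathcal B$ a Brownian motion, converges in law to $\omega$ [18].
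- **(F3)** A hypergeometric variable is distributed as a sum of independent Bernoulli variables, one for each draw [19].
- **(F4)** A probability measure with $s$ atoms has an $s\times s$ symmetric tridiagonal Jacobi matrix $J$. Its eigenvalues are the atoms, and the squared first coordinates of its unit eigenvectors are the masses. The first $i$ terms of $J[0,0],J[0,1],J[1,1],J[1,2],\dots$ depend only on the first $i$ moments [20].

An ordering of a basis $y_1,\dots,y_p$ defines Gram–Schmidt vectors $e_j=e_{j|S}$, with $S$ the predecessors of $j$. For a causal ordering of a GSEM these are the coordinate vectors, and $\ker H$ is spanned by the $e_j$ with $j\notin D$. Part (a) of the next lemma extends a single-target observation in [9], [10].

**Lemma A.1** *Fix a basis, forming the columns of $R$, together with an ordering and a set $D$. Let $Q$ be the orthogonal projection on the span of $\{e_j:j\notin D\}$.*

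*(a) $\langle y_j^*,Qy_j\rangle=1_{\{j\notin D\}}$ for all $j$.*

*(b) Let $H$ be symmetric, with this span as its kernel and its other eigenvalues in $[\theta,\Theta]$. Then some GSEM with properties 1 and 2 has this ordering, this set $D$, and covariances $V_E=R^tR$ and $V_G=R^tHR$.*

*Proof.* In the orthonormal basis $(e_j)$, the matrix $Q$ is diagonal, and $R$ is triangular with positive diagonal. Hence $R^{-1}QR$ has the same diagonal as $Q$, which is (a). For (b), factor $R=\Sigma_E^{1/2}\Gamma$ in this basis, with $\Gamma$ unit triangular, and put $\Sigma_G=\Sigma_E^{1/2}H\Sigma_E^{1/2}$. ∎

### A.2 The construction, and proof of Theorem 1(a,b)

Put $L=\lfloor k/2\rfloor$, $a=\sqrt{2/(1+g_{k-1})}$ and $c=\sqrt{1-a^2}$.

**Lemma A.2** *There are symmetric tridiagonal matrices $J^0,J^1$, indexed by $0,\dots,L$, with the following properties.*

- *All eigenvalues lie in $[\theta,\Theta]$, except for one zero eigenvalue of $J^0$.*
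- *The corresponding unit eigenvector is $(a,c_1,\dots,c_L)$, with all $c_l\neq0$.*
- *The leading $L\times L$ blocks agree. For odd $k$, the entries $[L-1,L]$ agree as well.*

*Proof.* Let $\theta=x_0<\dots<x_{k-1}=\Theta$ be the points with $\psi_{k-1}(x_i)=(-1)^i$. The divided difference on $0,x_0,\dots,x_{k-1}$ has alternating weights and annihilates polynomials of degree below $k$. After normalization, its two signed parts are probability measures $\pi_0$ on $\{0,x_1,x_3,\dots\}$ and $\pi_1$ on $\{x_0,x_2,\dots\}$ with the same first $k-1$ moments. Integrating $\psi_{k-1}$ gives
$$
\pi_0(\{0\})\,g_{k-1}-(1-\pi_0(\{0\}))=1,
$$
so $\pi_0(\{0\})=a^2$.

The measure $\pi_0$ has $L+1$ atoms. The measure $\pi_1$ has $L+1$ atoms for odd $k$, and $L$ for even $k$. Take their Jacobi matrices, and for even $k$ append to $J^1$ an uncoupled diagonal entry $\theta$. Everything except $c_l\ne0$ now follows from (F4). If $c_l=0$, then $(a,c_1,\dots,c_{l-1})$ would be a null vector of a leading block that is shared with $J^1\succeq\theta I$. ∎

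We take $p$ odd. For even $p$, add an isolated trait with an independent direct effect and $H[p,p]=\theta$.

**The traits.** Split $\{2,\dots,p\}$ into groups $\mathcal A_1,\dots,\mathcal A_L$. Each of the first $L-1$ groups consists of $q=\lfloor p/\log p\rfloor$ pairs. The last has even size $d+1=(1-o(1))p$. Let $u_1,\dots,u_p$ be an orthonormal basis. Put $b_i=c_l/(c\sqrt{|\mathcal A_l|})$ for $i\in\mathcal A_l$, so that $b=\sum_{i\ge2}b_iu_i$ is a unit vector. Define
$$
h=\frac{b-cu_1}{a}-b,\qquad y_1=u_1-cb,\qquad y_i=u_i+b_ih\quad(i\ge2).
$$
Let $\Delta=\operatorname{diag}(-a^2,1,\dots,1)$ and $\ell=(-1,cb_2/a,\dots,cb_p/a)^t$. Computing inner products, and using $\ell^t\Delta^{-1}\ell=-1$, we get
$$
V_E=\Delta+2\ell\ell^t,\qquad V_E^{-1}=\Delta^{-1}+2\Delta^{-1}\ell\ell^t\Delta^{-1}.
$$
The first variance inflation factor is $(2/a^2-1)^2=g_{k-1}^2\le\kappa$. The others are $(1+2\ell_i^2)^2\to1$, and $\kappa\ge g_1^2>1$. Thus property 3 holds for large $p$.

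**The parent sets.** Call $S$ *admissible* if it consists of one trait from each pair and half of $\mathcal A_L$. Let $s_i=1$ on $S$ and $s_i=-1$ elsewhere, and put
$$
w_0=u_1,\qquad w_l=|\mathcal A_l|^{-1/2}\sum_{i\in\mathcal A_l}s_iu_i,\qquad e=aw_0+\sum_{l=1}^Lc_lw_l .
$$
The vectors $w_0,\dots,w_L$ are orthonormal and orthogonal to $b$. Since $\sum_{i\in S}b_i^2=1/2$, direct calculation gives
$$
\langle e,y_i\rangle=cb_i(s_i-1)\quad(i\ge2),\qquad e=\frac{y_1}{a}+2c\sum_{i\in S}b_iy_i. \tag{2}
$$
Therefore $e=e_{1|S}$.

**The families.** For $i=0,1$, let $H$ have matrix $J^i$ on $w_0,\dots,w_L$, and equal $\theta I$ on their orthogonal complement. Order the traits as $S$, then $1$, then the rest. As $S$ and the intercepts vary, Lemma A.1(b) yields a family $\mathcal F_i\subset\mathcal M_p$. The kernel of $H$ is spanned by $e_{1|S}$ in $\mathcal F_0$ and is trivial in $\mathcal F_1$. This proves (b).

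**Faithfulness.** The partial covariance in $V_E$ of traits $i\neq j$, given a set $T$, is
$$
\frac{2\ell_i\ell_j}{1+2\ell_T^t\Delta_T^{-1}\ell_T}\ne0 .
$$
Here the denominator equals $\det V_E[T,T]/\det\Delta_T$, so it does not vanish. Hence the trait graph is complete, and no two traits are conditionally independent given $\mathbf G$ and other traits.

By (1), the statement $\mathbf Y_j\perp\!\!\!\perp\mathbf G\mid\mathbf Y_T$ can hold only in $\mathcal F_0$, with $e_{j|T}=\pm e$. All regression coefficients are nonzero, so (2) forces $T\cup\{j\}=S\cup\{1\}$. Since $\langle e,y_1\rangle=a\ne0$, we have $1\notin T$. Thus $(j,T)=(1,S)$, and $S$ does d-separate $Y_1$ from $G$. This proves (a).

### A.3 Reduction to a chain

Draw $S$ uniformly among the admissible sets. For a large $s$, give the vector of expected trait values the prior $N(0,sI-(V_G+V_E/r)/m)$. The overall means and the within-genotype contrasts then have the same law in every model. For Theorem 1(c), it therefore suffices to show that the two mixture laws of $X$ are at total variation distance $o(1)$.

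Put $\nu=\lceil p^\alpha\rceil\ge N$, and divide $X$ by $\sqrt{\theta+1/r}$. The vectors $f_l=Xw_l\in\mathbb R^N$ then have row covariance
$$
\hat J=\frac{J^i+I/r}{\theta+1/r},\qquad \frac{1}{1+r\theta}I\preceq\hat J\preceq\frac\Theta\theta I.
$$
All directions orthogonal to the $w_l$ carry independent standard noise. We may therefore discard the sums over pairs and the sum over $\mathcal A_L$. What remains is $f_0$ and the blocks
$$
X_l=f_lw_l^t+Z_l(I-w_lw_l^t),\qquad l=1,\dots,L, \tag{3}
$$
with independent standard Gaussian matrices $Z_l$. For $l<L$ the block has $q$ columns, and $w_l$ is uniform on $\{\pm q^{-1/2}\}^q$. The last block has $d$ columns.

Let $A\succeq I$ be the leading $L\times L$ block of $\hat J$, which is the same in both families. Gaussian conditioning gives
$$
f_L=\beta\xi+\sigma\zeta,\qquad \xi=\sum_{l<L}A^{-1}[L-1,l]\,f_l,\qquad\beta=\hat J[L-1,L]. \tag{4}
$$
Here $\zeta$ is independent standard noise, and $(1+r\theta)^{-1}\le\sigma^2\le\Theta/\theta$. Write $\mathcal P=(f_0,X_1,\dots,X_{L-1})$. The law of $(\mathcal P,\xi)$ is the same in both families.

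### A.4 Decay of information along the chain

**Lemma A.3** *For $\mathcal P$ in an event of probability $1-o(1)$, there is a subgaussian vector $\tilde\xi$, with law depending on $\mathcal P$, such that*
$$
|E\tilde\xi|^2=O\big(\nu(\nu/q)^{L-1}\big).
$$
*The total variation distance between its law and the law of $\xi$ given $\mathcal P$ tends to zero in probability.*

*Proof.* For $L=1$, take $\tilde\xi=\xi=f_0/A[0,0]$. Now let $L\ge2$, and put $\delta=\sqrt{\nu/q}$, which is polynomially small in $p$.

*Step 1: the posterior.* Given $f_0$, the tuple $f=(f_1,\dots,f_{L-1})$ has mean $\bar\Phi=(A[1,0]f_0/A[0,0],0,\dots,0)$. Its row covariance $B$ is the Schur complement of $A[0,0]$, which is tridiagonal and satisfies $B\succeq I$. Letting such matrices act on the index $l$, block inversion gives
$$
\xi=\big(B^{-1}(f-\bar\Phi)\big)_{L-1}. \tag{5}
$$
Put $\Omega=B-I$. We can represent (3), for $l<L$, as $X_l=\Phi_lw_l^t+Z_l$, where $\Phi=\bar\Phi+\Omega^{1/2}\omega$ and $\omega$ is standard normal. Averaging over the signs shows that the posterior density of $\omega$ is proportional to $\exp\{-|\omega|^2/2-\sum_lU_l(\Phi_l)\}$. Here
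$$
U_l(x)=\tfrac12|x|^2-\sum_{i=1}^q\log\cosh\big(\langle x,X_{l,i}\rangle/\sqrt q\big),
$$
and the $X_{l,i}$ are the columns of $X_l$. Given $\Phi$ and $\mathcal P$, the signs are independent, and
$$
E(f_l\mid\Phi,\mathcal P)=X_lE(w_l\mid\Phi,\mathcal P)=\Phi_l-\nabla U_l(\Phi_l). \tag{6}
$$

*Step 2: the potentials are almost flat.* With probability $1-o(1)$, we have $|f_0|^2=O(\nu)$ and $|\Phi|^2=O(\nu)$. By (F1) and a union bound over at most $p^\nu$ column sets, the following event then has probability $1-o(1)$:

- $|f_0|^2=O(\nu)$;
- $\|X_lX_l^t/q-I\|=O(\delta)$ for all $l<L$;
- any $\nu$ columns of such an $X_l$ have squared operator norm $O(\nu\log p)$.

Fix $\mathcal P$ in this event. We have
$$
\nabla^2U_l(x)=I-\frac{X_lX_l^t}q+\frac1q\sum_i\tanh^2\big(\langle x,X_{l,i}\rangle/\sqrt q\big)X_{l,i}X_{l,i}^t .
$$
For $|x|^2\le4\nu\log p$, the weights $\tanh^2$ lie in $[0,1]$ and sum to $O(\nu\log p)$. Sort them into blocks of $\nu$. The block maxima sum to $O(\log p)$, so the last term has norm $O(\delta^2\log^2p)$. Hence $\|\nabla^2U_l\|=O(\delta)$ on this ball.

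*Step 3: truncation.* Let $\chi$ be a fixed smooth function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\tilde U_l(x)=\chi(|x|/\sqrt{\nu\log p})\,U_l(x)$ and $\tilde U(\Phi)=\sum_l\tilde U_l(\Phi_l)$. The function $\tilde U_l$ is even and compactly supported. Because $U_l(0)=0$ and $\nabla U_l(0)=0$, its Hessian is $O(\delta)$ everywhere.

Replace the posterior by the density proportional to $e^{-V}$, where $V(\omega)=|\omega|^2/2+\tilde U(\Phi)$. Expectations in the rest of the proof refer to this density, to which (F2) applies.

Integration by parts gives $E\langle\omega,\nabla V\rangle=(L-1)N$. Also $\langle\omega,\nabla V\rangle\ge|\omega|^2-O(\delta)|\omega|(|\bar\Phi|+|\omega|)$. Hence $E|\Phi|^2=O(\nu)$, and the set $\{|\Phi|^2\le\nu\log p\}$ has mass $1-o(1)$. The true posterior also gives this set mass $1-o(1)$ in probability, because its prior probability tends to one. The two densities are proportional on the set, so their distance tends to zero in probability.

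Given $\Phi$, draw the signs from their true conditional law. Put
$$
\tilde f_l=\Phi_l-\nabla\tilde U_l(\Phi_l)+X_l\big(w_l-E(w_l\mid\Phi,\mathcal P)\big),
$$
and define $\tilde\xi$ by (5) with $\tilde f$ in place of $f$. By (6), $\tilde f=f$ on the set above. This proves the claim on total variation.

The first two terms of $\tilde f$ are $O(1)$-Lipschitz in $\omega$. The third is conditionally centred and subgaussian, by Hoeffding's lemma and $\|X_l\|^2=O(q)$. So $\tilde\xi$ is subgaussian.

*Step 4: the mean.* The identity $E\nabla V=0$ gives $E\Phi-\bar\Phi=-\Omega E\nabla\tilde U$. Therefore $E\tilde f-\bar\Phi=-BE\nabla\tilde U$, and
$$
E\tilde\xi=-E\nabla\tilde U_{L-1}(\Phi_{L-1}). \tag{7}
$$
Run the diffusion of (F2) from $\omega=0$ twice with the same Brownian motion, once with $\bar\Phi$ and once with $-\bar\Phi$. Since $\tilde U$ is even, the resulting processes $\Phi(t)$ and $\Phi'(t)$ converge in law to $\Phi$ and $-\Phi$. Their difference satisfies
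$$
\Phi(t)-\Phi'(t)=2\bar\Phi-\int_0^te^{s-t}\,\Omega\big[\nabla\tilde U(\Phi(s))-\nabla\tilde U(\Phi'(s))\big]\,ds .
$$
Let $\rho_l=\max_{i\ge l}\sup_{s\le t}|\Phi_i(s)-\Phi_i'(s)|$. As $\Omega$ is tridiagonal and $\bar\Phi$ is supported on $l=1$,
$$
\rho_1\le2|\bar\Phi|+O(\delta)\rho_1,\qquad\rho_l\le O(\delta)\rho_{l-1}\quad(l\ge2).
$$
Thus $\rho_{L-1}=O(\delta^{L-2}\sqrt\nu)$, uniformly in $t$. The map $\nabla\tilde U_{L-1}$ is odd, bounded and $O(\delta)$-Lipschitz. Apply it to both processes, subtract, and let $t\to\infty$. By (7), $2|E\tilde\xi|=O(\delta^{L-1}\sqrt\nu)$. ∎

### A.5 The last group

The bound on $r$ is used only in the following lemma.

**Lemma A.4** *Let $f=f^\circ+\sigma\zeta$, with $\sigma$ and $\zeta$ as in (4), and with $f^\circ$ subgaussian with mean $M$ and independent of $\zeta$. Put $\tau=|M|^2/d$. Suppose that $|M|^2=O(\nu)$, $\nu\tau^2\to0$ and $r\le4^{(1-\eta)p/N}$. Generate $X_L$ by (3) from $f_L=f$, with $w_L$ and $Z_L$ independent of $f$.*

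*Then the law of $X_L$ is at total variation distance $o(1)$ from the law $\mathbb Q_M$ with independent columns $N(0,I+MM^t/d)$.*

*Proof.* Let $\varrho$ be the density of $f$ restricted to $\{|f|^2\le\nu\log p\}$. It has mass $1-o(1)$, since $E|f|^2=O(\nu)$. With $\phi$ the standard normal density, the corresponding truncated law of $X_L$ has density $E_w(\varrho/\phi)(X_Lw)$ relative to $\mathbb Q_0$.

It suffices to show that its density relative to $\mathbb Q_M$ has second moment at most $1+o(1)$. Let $w,w'$ be independent copies of $w_L$, and put $t=\langle w,w'\rangle$. This second moment equals $E\Psi(t)$, where
$$
\Psi(t)=E_{\mathbb Q_0}\Big[\frac\varrho\phi(X_Lw)\,\frac\varrho\phi(X_Lw')\,\frac{d\mathbb Q_0}{d\mathbb Q_M}\Big],\qquad\frac{d\mathbb Q_0}{d\mathbb Q_M}=(1+\tau)^{d/2}\exp\Big(-\frac{\tau|z|^2}{2(1+\tau)}\Big).
$$
Here $z=X_L^tM/|M|$. If $M=0$, any unit vector may replace $M/|M|$.

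*The overlap.* We have $t=4\Xi/(d+1)-1$, where $\Xi$ is the size of the intersection of two random halves of $\mathcal A_L$. By symmetry, $Et=0$ and $Et^2=1/d$. By (F3), $t$ is a sum of $O(d)$ independent terms of range $O(1/d)$. Its cumulant generating function $\mathcal K$ therefore satisfies
$$
\mathcal K''=O(1/d),\qquad\mathcal K'''=O(1/d^2)\qquad\text{on all of }\mathbb R. \tag{8}
$$

*A bound for $|t|<1$.* Under $\mathbb Q_0$, the vectors $f=X_Lw$ and $f'=X_Lw'$ are standard normal with correlation $t$. Let $f_\parallel,f'_\parallel$ be their components along $M$. The projection of $z$ on the span of $w,w'$ has squared length at least $(f_\parallel^2+f_\parallel'^2)/(1+|t|)$. Integrating out the other $d-2$ coordinates of $z$ leaves the factor
$$
(1+\tau)^{d/2}\Big(\frac{1+\tau}{1+2\tau}\Big)^{(d-2)/2}\le(1+\tau)e^{d\tau^2/2}.
$$
Consequently
$$
\Psi(t)\le\frac{(1+\tau)e^{d\tau^2/2}}{(1-t^2)^{N/2}}\iint\varrho(f)\varrho(f')\exp\Big\{\frac{2t\langle f,f'\rangle-t^2(|f|^2+|f'|^2)}{2(1-t^2)}-\frac{\tau(f_\parallel^2+f_\parallel'^2)}{2(1+\tau)(1+|t|)}\Big\}\,df\,df'. \tag{9}
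$$

*Small overlaps.* Let $|t|\le t_0$, for a small constant $t_0$. Write $\bar f=f-M$, $\bar f'=f'-M$ and
$$
t'=\frac t{1-t^2},\qquad\lambda=t'-\frac\tau{(1+\tau)(1+|t|)}=t-\tau+O(t^2+\tau^2).
$$
Since $f_\parallel^2\ge|M|^2+2\langle M,\bar f\rangle$, the exponent in (9) is at most
$$
\lambda|M|^2+\lambda\langle M,\bar f+\bar f'\rangle+t'\langle\bar f,\bar f'\rangle .
$$
Removing the truncation can only increase the integral, and makes $\bar f,\bar f'$ independent, centred and subgaussian. Integrate over $\bar f'$ first. Then use $e^{x^2|\bar f|^2/2}=E_\gamma e^{x\langle\gamma,\bar f\rangle}$, with $\gamma$ standard normal, and integrate over $\bar f$. For small $t_0$ this gives
$$
E\exp\{\lambda\langle M,\bar f+\bar f'\rangle+t'\langle\bar f,\bar f'\rangle\}\le\exp\{O(\lambda^2|M|^2+Nt^2)\}.
$$
As $|M|^2=d\tau=O(\nu)$ and $\nu\tau^2\to0$, we obtain
$$
\Psi(t)\le\exp\{d\tau t-d\tau^2/2+C\nu t^2+o(1)\}.
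$$
By (8), $\mathcal K'(d\tau)=O(\tau)$ and $\mathcal K(d\tau)=d\tau^2/2+O(d\tau^3)=d\tau^2/2+o(1)$. With a scalar standard normal $\gamma$,
$$
Ee^{d\tau t+C\nu t^2}=Ee^{\mathcal K(d\tau+\sqrt{2C\nu}\,\gamma)}\le e^{\mathcal K(d\tau)}\,Ee^{O(\tau\sqrt\nu)|\gamma|+O(\nu/d)\gamma^2}=e^{d\tau^2/2+o(1)}.
$$
Small overlaps thus contribute at most $1+o(1)$ to $E\Psi(t)$.

*Intermediate overlaps.* If $t_0<|t|<1$, then $1-t^2\ge1/p$. The truncation and (9) give $\Psi(t)\le e^{O(\nu\log p)}=e^{o(p)}$. By (8), these overlaps have probability at most $e^{-p/C}$, so they contribute $o(1)$.

*Full overlap.* The event $|t|=1$ has probability $2/\binom{d+1}{(d+1)/2}=2^{-p+o(p)}$. The noise $\sigma\zeta$ and the truncation give $\varrho/\phi\le\sigma^{-N}e^{(\nu\log p)/2}$. Moreover $d\mathbb Q_0/d\mathbb Q_M\le e^{O(\nu)}$. Hence
$$
\Psi(\pm1)\le(1+r\theta)^{N/2}e^{o(p)}\le2^{(1-\eta)p+o(p)},
$$
and this contribution is also $o(1)$. ∎

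### A.6 Proof of Theorem 1(c)

Condition on $\mathcal P$ in the event of Lemma A.3. Replacing $\xi$ by $\tilde\xi$ in (4) changes each mixture by $o(1)$ in total variation. For $M=\beta E\tilde\xi$, we have $|M|^2=O(\nu)$ and
$$
\tau^2\le(\nu/p)^{2L}(\log p)^{O(1)}.
$$
Since $\alpha<1-1/k\le2L/(2L+1)$, it follows that $\nu\tau^2\to0$. By Lemma A.4, the conditional law of $X_L$ is within $o(1)$ of $\mathbb Q_M$ in each family, uniformly on the event.

If $k$ is odd, the two families have the same $\beta$, and hence the same $\mathbb Q_M$.

If $k=2L$, then $\beta=0$ in $\mathcal F_1$. For the value of $M$ in $\mathcal F_0$, the Kullback–Leibler divergence of $\mathbb Q_M$ from $\mathbb Q_0$ is
$$
\tfrac d2\big(\tau-\log(1+\tau)\big)\le d\tau^2/4\le p^{1-k(1-\alpha)+o(1)}\to0 .
$$
In both cases the two mixtures are at total variation distance $o(1)$. ∎

### A.7 Proof of Theorem 2

Let $Q$ be the projection on $\ker H$. By (F1), with probability $1-o(1)$,
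$$
\varepsilon:=\|W-I\|=O\big(\sqrt{p/(Nr)}\big),\qquad\|X\|=O(\sqrt{p+N}).
$$
Let $v=y_j-\sum_{i\in S}\hat\beta_iy_i$, and let $\Pi_S$ project on the span of $\{y_i:i\in S\}$. The normal equations read $\Pi_SWv=0$, so $|\Pi_Sv|\le\varepsilon|v|$. Thus $v/\sqrt{v^tWv}$ is within $O(\varepsilon)$ of $e_{j|S}$. Since $F(j,S)=r|Xv|^2/(N\,v^tWv)$, we have, simultaneously for all $(j,S)$,
$$
\sqrt{F(j,S)}=\sqrt{r/N}\,|Xe_{j|S}|+O(p). \tag{10}
$$

For any unit vector $e$, the variable $|Xe|^2$ is distributed as $(e^tHe+1/r)\chi^2_N$. By Markov's inequality and (10), a fixed causal ordering accepts all $j\notin D$ with probability $1-o(1)$.

Next, the Chernoff bound gives $P(\chi_N^2\le Nx)\le(3x)^{N/2}$. Take $x=p^{-4}4^{-p/N}/3$ and sum over the $p2^{p-1}$ pairs $(j,S)$. With probability at least $1-1/p$, all of them satisfy
$$
|Xe_{j|S}|^2\ge Nx\theta\,|(I-Q)e_{j|S}|^2 .
$$
By (10), every pair with $F(j,S)\le p^3$ then has
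$$
|(I-Q)e_{j|S}|^2\le\frac{2p^3}{rx\theta}\le\frac6{\theta p^2}.
$$

Let $Q'$ project on the Gram–Schmidt vectors of the accepted traits in the chosen ordering. By maximality, $\operatorname{tr}Q'\ge\operatorname{tr}Q$. Hence
$$
\|Q-Q'\|_F^2=\operatorname{tr}Q+\operatorname{tr}Q'-2\operatorname{tr}(QQ')\le2\operatorname{tr}\big((I-Q)Q'\big)\le\frac{12}{\theta p}.
$$
Applying Lemma A.1(a) to both orderings gives
$$
|1_{\{j\notin D\}}-1_{\{j\notin\hat D\}}|\le\sqrt\kappa\,\|Q-Q'\|<1
$$
for all $j$, once $p$ is large. So $\hat D=D$. ∎

### A.8 Proof of Theorem 3

*Population gaps.* Let $Q$ project on $\ker H$, and put $\rho_j=|y_j||y_j^*|\le\sqrt\kappa$. The matrix $\psi_i(H)$ equals $g_iI$ on $\ker H$, and has norm at most one on the orthogonal complement.

If $D=\{1,\dots,p\}$, then $\langle v_j,\psi_k(H)v_j\rangle\le1$ for all $j$. If $j\notin D$, Lemma A.1(a) and the inequality $|x+x'|^2\ge4\langle x,x'\rangle$ give
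$$
|Qv_j|^2\ge\frac{4/\rho_j}{2+2/\rho_j}\ge\frac2{1+\sqrt\kappa},\qquad\text{so}\qquad\langle v_j,\psi_k(H)v_j\rangle\ge\frac{2(g_k+1)}{\sqrt\kappa+1}-1>1 .
$$

For recovery, the same lemma and the Cauchy–Schwarz inequality give
$$
\big|\langle y_j^*,\psi_{k'}(H)y_j\rangle-g_{k'}1_{\{j\notin D\}}\big|\le|(I-Q)y_j^*|\,|(I-Q)y_j|\le\rho_j-|Qy_j^*||Qy_j|\le\sqrt\kappa-1_{\{j\notin D\}}.
$$
This form is therefore at most $\sqrt\kappa$ for $j\in D$, and at least $g_{k'}+1-\sqrt\kappa>\sqrt\kappa$ for $j\notin D$. The thresholds in Section 2.4 are the midpoints of these two gaps. It remains to show that all the forms are estimated with uniform error $o(1)$.

*Estimating $V_E$.* Since $m(r-1)/p\to\infty$, (F1) gives $\|W-I\|=o(1)$ with probability $1-o(1)$. The statistics are invariant under rotation of $\hat R$, so we may take $\hat R=W^{1/2}R$. This changes $y_j$, $y_j^*$ and $v_j$ by a relative amount $o(1)$. Given $W$, the computed rows of $X$ are independent with covariance
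$$
\Sigma=W^{-1/2}(H+I/r)W^{-1/2},
$$
which is within $o(1)$ of $H+I/r$ in operator norm. So all the target forms change by $o(1)$.

*Estimating powers of $\Sigma$.* Let $\hat\Sigma_1,\hat\Sigma_2,\dots$ be the sample covariances of the batches, each based on $N_0\asymp m/\log p$ rows. For a unit vector $v$, let $B_s$ be the second moment matrix of $\hat\Sigma_s\cdots\hat\Sigma_1v$. This product has mean $\Sigma^sv$, and Gaussian fourth moments give
$$
B_s=\Sigma B_{s-1}\Sigma+\frac{\Sigma B_{s-1}\Sigma+\operatorname{tr}(\Sigma B_{s-1})\Sigma}{N_0}.
$$
By induction, $\operatorname{tr}B_s=O((1+p/N_0)^s)$ and
$$
\|B_s-\Sigma^svv^t\Sigma^s\|=O\big((1+p/N_0)^{s-1}/N_0\big).
$$
Under the hypothesis on $m$, this tends to zero for all $s\le k$, or for all $s\le k'$ in the case of recovery.

As $\rho_j\le\sqrt\kappa$, each part of the rows estimates each form with conditional variance $o(1)$. Its error thus exceeds any fixed tolerance with probability at most $1/10$, for large $p$. By Hoeffding's inequality, the median over $\lceil10\log p\rceil$ parts does so with probability at most $p^{-3}$. A union bound over the traits completes the proof. ∎

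## References

1. Gianola D, Sorensen D (2004) Quantitative genetic models for describing simultaneous and recursive relationships between phenotypes. Genetics 167: 1407–1424.
2. Valente BD, Rosa GJM, de los Campos G, Gianola D, Silva MA (2010) Searching for recursive causal structures in multivariate quantitative genetics mixed models. Genetics 185: 633–644.
3. Kruijer W, Behrouzi P, Bustos-Korts D, Rodríguez-Álvarez MX, Mahmoudi SM, et al. (2020) Reconstruction of networks with direct and indirect genetic effects. Genetics, doi:10.1534/genetics.119.302949. Cited from the manuscript of January 2019.
4. Kalisch M, Bühlmann P (2007) Estimating high-dimensional directed acyclic graphs with the PC-algorithm. J Mach Learn Res 8: 613–636.
5. Robins JM, Scheines R, Spirtes P, Wasserman L (2003) Uniform consistency in causal inference. Biometrika 90: 491–515.
6. Uhler C, Raskutti G, Bühlmann P, Yu B (2013) Geometry of the faithfulness assumption in causal inference. Ann Statist 41: 436–463.
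7. Rothenhäusler D, Heinze C, Peters J, Meinshausen N (2015) backShift: learning causal cyclic graphs from unknown shift interventions. arXiv:1506.02494.
8. Varıcı B, Shanmugam K, Sattigeri P, Tajer A (2021) Scalable intervention target estimation in linear models. arXiv:2111.07512.
9. Li J, Chu BB, Scheller IF, Gagneur J, Maathuis MH (2024) Root cause discovery via permutations and Cholesky decomposition. arXiv:2410.12151.
10. Schkoda D, Janzing D (2026) Root cause analysis of outliers in unknown cyclic graphs. AISTATS. arXiv:2510.06995.
11. Guo X, Xie F, Li Z, Li J, Zeng Y, et al. (2026) Discovering multiple root causes with few anomalous samples: a causal graphical approach under mean-shift interventions. arXiv:2612.09795.
12. Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626.
13. Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann Statist 47: 857–883.
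14. Turner P, Meka R, Rigollet P (2020) Balancing Gaussian vectors in high dimension. Conference on Learning Theory.
15. Perry A, Wein AS, Bandeira AS, Moitra A (2018) Optimality and sub-optimality of PCA I: spiked random matrix models. Ann Statist 46: 2416–2451.
16. Raskutti G, Uhler C (2018) Learning directed acyclic graph models based on sparsest permutations. Stat 7: e183.
17. Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, volume 1. North-Holland.
18. Bakry D, Gentil I, Ledoux M (2014) Analysis and Geometry of Markov Diffusion Operators. Springer.
19. Vatutin VA, Mikhailov VG (1982) Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab Appl 27: 734–743.
20. Gautschi W (2004) Orthogonal Polynomials: Computation and Approximation. Oxford University Press.
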